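\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\KL}{KL}

\title{\LARGE\bf Fair Over-the-Air Federated Learning on Arbitrary Positive Channels at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minmax federated learning over a wireless channel with unknown coefficients. The FedFAir algorithm of Oksuz et al.\ solves this problem with probability 1 if the channel is noiseless, its coefficients are independent, and certain penalty weights exceed a threshold set by the channel statistics. We give an algorithm that needs none of these conditions. Without noise, it converges for every sequence of positive coefficients. With isotropic noise, it converges under arbitrarily dependent fading, given a logarithmic moment condition. With tuned step sizes, its error after $K$ transmissions is $O(1/(\gamma\sqrt K))$ for any number of agents, where $\gamma$ measures the weakest link. We prove a matching lower bound for memoryless encoders. On noiseless channels, a variant attains the optimal centralized rate, including its leading constant.
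\end{abstract}

\section{INTRODUCTION}

Federated learning lets $N$ agents train a common model through a central unit while their data stay local. Agent $i$ holds a dataset $D_i$ and rates a parameter vector $\theta\in\Theta\subset\R^m$ by the loss
\begin{equation}
g_i(\theta)=\frac1{|D_i|}\sum_{d\in D_i}\mathcal L_i(d,\theta).
\end{equation}
A model with a small average loss may serve some agents badly. A fairer objective \cite{mohri} is
\begin{equation}\label{eq:minmax}
\alpha^*=\min_{\theta\in\Theta}G(\theta),\qquad G(\theta)=\max_{1\le i\le N}g_i(\theta).
\end{equation}

Communication is a second difficulty. In Over-the-Air Computation all agents transmit at once, which saves time slots, but the central unit only receives a sum weighted by unknown channel coefficients $\lambda_i(k)$. Oksuz, Molinari, Sprekeler, and Raisch \cite{oksuz} showed that (\ref{eq:minmax}) can nevertheless be solved for convex losses. Their FedFAir algorithm uses exact penalties \cite{srivastava} with weights $p_i$. By \cite[Thm.~1]{oksuz}, it converges with probability 1 on a noiseless channel whose coefficients are independent across time and agents, provided that
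\begin{equation}\label{eq:threshold}
p_i>\max\Big\{1,\frac1{N\E[h_i(k)]}\Big\},\quad h_i(k)=\frac{\lambda_i(k)}{\sum_j\lambda_j(k)}.
\end{equation}
Choosing the weights thus requires information on the channel statistics. The theorem gives no rate.

Later methods for fair learning give the central unit more information. The scheme in \cite{hamidi} inverts known channel coefficients, and both \cite{hamidi} and \cite{luo} collect the individual losses. Recent Over-the-Air analyses such as \cite{wen,xiang} concern stationary points of a smooth global loss rather than (\ref{eq:minmax}). For one transmitter and a known Gaussian channel, Jha, Mayekar, and Tyagi \cite{jha} obtain an error of order $\sqrt{(1+1/\mathrm{SNR})/K}$ after $K$ gradient transmissions. They show that this is optimal at low signal-to-noise ratio (SNR) when gradients are stochastic.

In this paper, we strengthen the theorem of \cite{oksuz} in four ways. Below, $L$ bounds the subgradients, $R$ bounds the initial distance to a solution, and $\gamma\in(0,1]$ is the quality of the weakest link. In the model of \cite{oksuz}, $\gamma=1$.
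\begin{itemize}
\item We remove both independence and (\ref{eq:threshold}). Our iterates converge for \emph{every} sequence of positive coefficients. We also allow receiver noise, possibly heavy-tailed (Theorem~\ref{thm:conv} and Corollary~\ref{cor}).
\item We prove the rate $40LR/(\gamma\sqrt K)$ (Theorem~\ref{thm:rate}). It does not depend on $N$, on $m$, or on how strong the other links are.
\item A variant that does not know $\gamma$ attains this order for large $K$. In the model of \cite{oksuz}, its error is at most $(1+o(1))LR/\sqrt K$ (Theorem~\ref{thm:blind}). In high dimension, even a centralized first-order method cannot do better.
\item We show that our convergence condition for decaying link quality is sharp. We also show that the dependence on $\gamma$ is optimal for memoryless encoders, even with exact subgradients (Theorem~\ref{thm:lower}).
\end{itemize}
The algorithm has to change for this: FedFAir can fail for any fixed weights.

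Several ingredients are borrowed. The epigraph form and the steadily lowered level come from \cite{oksuz,srivastava}. Stepping along a violated constraint is Polyak's switching rule \cite{polyak}, and it is known that any violated constraint may be used (see \cite{grimmer}). Target levels are classical \cite{goffin}. Agents below a threshold fall silent in the max-consensus protocol of \cite{molinari}, and normalization is a known remedy for symmetric heavy-tailed noise \cite{jakovetic}. What we add is a drift inequality that holds however the channel weights the transmitting agents, together with the convergence analysis built on it and the lower bound for noisy channels.

Section II describes the problem and the channel, and Section III gives the algorithms. Section IV contains the results and their proofs. Section V works out an example, and Section VI concludes.

\section{PROBLEM SETUP}

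We write $V=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\one{\cdot}$ for an indicator. The norm $\|\cdot\|$ is Euclidean, and $\mathbf P_S$ is the non-expansive projection onto a closed convex set $S$. We put $\dir(x)=x/\|x\|$ and $\dir(0)=0$. A vector $x\in\R^{m+1}$ is split as $(x_\theta,x_\alpha)\in\R^m\times\R$, and $e=(0,1)$. The symbol $\partial g_i(\theta)$ stands for any subgradient chosen by agent $i$. Relative entropy is denoted by $\KL$.

\subsection{Minmax Reformulation}

Let $\Theta^*$ be the solution set of (\ref{eq:minmax}). The problem amounts to minimizing the level $\alpha$ over the epigraph
\begin{equation}
\mathcal E=\{(\theta,\alpha)\in\Theta\times\R:\ G(\theta)\le\alpha\}.
\end{equation}
We call agent $i$ \emph{active} at $(\theta,\alpha)$ if $g_i(\theta)>\alpha$. Each agent can check this locally. A point of $\Theta\times\R$ lies in $\mathcal E$ exactly when no agent is active.

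\subsection{Over-the-Air Communication Model}

At time $k=0,1,\dots$, agent $i$ sends $s_i(k)\in\R^{m+1}$ under the power constraint $\|s_i(k)\|\le1$. The central unit receives
\begin{equation}\label{eq:channel}
s^{\rm rec}(k)=\sum_{i=1}^N\lambda_i(k)s_i(k)+r(k)U(k).
\end{equation}
The coefficients $\lambda_i(k)\ge0$ and the noise amplitude $r(k)\ge0$ are unknown, and the noise direction $U(k)$ is uniform on the unit sphere. This covers white Gaussian noise and isotropic heavy-tailed interference. As in \cite{oksuz}, broadcasts by the central unit are error-free. The channel of \cite{oksuz} has $r(k)=0$ and $\lambda_i(k)>0$ for all $i,k$. We call this the \emph{noiseless model}.

Let $F_k$ be the history before the $k$-th transmission. We measure the links by
\begin{equation}
q_i(k)=\frac{\lambda_i(k)}{\sqrt{\lambda_i^2(k)+r^2(k)}},\quad
\gamma(k)=\min_{i\in V}\E[q_i(k)|F_k],
\end{equation}
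with $q_i(k)=0$ if $\lambda_i(k)=0$. The minimum is taken after the expectation, so adding agents with equally good links does not reduce $\gamma(k)$. In the noiseless model, $\gamma(k)=1$. We set $\nu=1$ in that model and $\nu=m/(m+1)$ otherwise, so that always $\nu\ge1/2$.

\section{NORMALIZED OVER-THE-AIR LEVEL ALGORITHMS}

In both algorithms only the active agents transmit, and the central unit keeps only the direction
\begin{equation}
u(k)=\dir\big(s^{\rm rec}(k)\big).
\end{equation}

\begin{algorithm}[tb]
\caption{Normalized level method}
\begin{algorithmic}[1]
\REQUIRE $\theta(0)\in\Theta$, $\alpha(0)\in\R$, any scale $b>0$
\FOR{$k=0,1,\dots$}
\STATE The central unit broadcasts $(\theta(k),\alpha(k))$.
\STATE Active agents send $s_i(k)=\dir\big(-\partial g_i(\theta(k)),\,b\big)$.
\STATE The central unit sets
\begin{align*}
\theta(k+1)&=\mathbf P_\Theta\big(\theta(k)+\eta(k)u_\theta(k)\big),\\
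\alpha(k+1)&=\alpha(k)+b\big(\eta(k)u_\alpha(k)-\mu(k)\big).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm 1, the active agents push the pair $(\theta,\alpha)$ toward their constraints, while the central unit slowly lowers the level. An iteration uses one transmission of $m+1$ scalars. FedFAir uses three transmissions with $m+2$ scalars in total.

Algorithm 2 is designed for a large budget of $K$ transmissions. It lowers the level only after a test indicates that no agent is active. Its parameters do not depend on the channel:
\begin{gather}
J=\lceil\ln K\rceil,\quad n_0=\lfloor\sqrt K/J^3\rfloor,\quad n=Jn_0,\nonumber\\
M=\lfloor K/(n+n_0)\rfloor,\quad \eta=R/\sqrt{Mn},\label{eq:par}\\
\Delta=3LRJ/M,\quad \tau=2\sqrt{n_0\ln K}.\nonumber
\end{gather}

\begin{algorithm}[tb]
\caption{Descending level method}
\begin{algorithmic}[1]
\STATE Set $\theta=\hat\theta=\theta(0)$ and $\ell_1=\alpha(0)+2LR$.
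\FOR{$j=1,\dots,M$}
\STATE \emph{Descent.} Repeat $n$ times: broadcast $(\theta,\ell_j)$; active agents send $(-\dir(\partial g_i(\theta)),0)$; replace $\theta$ by $\mathbf P_\Theta(\theta+\eta u_\theta)$.
\STATE Draw $\xi_j$ uniformly from the $n$ points just broadcast.
\STATE \emph{Test.} Broadcast $(\xi_j,\ell_j)$. Active agents send $e$ in $n_0$ consecutive slots. Let $Z_j$ be the sum of the resulting values $u_\alpha$.
\STATE If $Z_j<\tau$, the test \emph{passes}: set $\hat\theta=\xi_j$ and $\ell_{j+1}=\ell_j-\Delta$. Otherwise, set $\ell_{j+1}=\ell_j$.
\ENDFOR
\STATE Output $\hat\theta$.
\end{algorithmic}
\end{algorithm}

Assumptions 1--3 below hold throughout. The first two are those of \cite{oksuz}.

\begin{assumption}
The set $\Theta$ is nonempty, convex, and compact.
\end{assumption}

\begin{assumption}
Each $g_i:\R^m\to\R$ is convex. Hence some $L>0$ bounds the norms of all subgradients on $\Theta$, and $G$ is $L$-Lipschitz there.
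\end{assumption}

\begin{assumption}\label{ass:ch}
There are $\sigma$-algebras $F_k\subset F_k'\subset F_{k+1}$ with the following properties. Everything computed before the $k$-th transmission, including the signals $s_i(k)$, is $F_k$-measurable. The numbers $\lambda_i(k)$ and $r(k)$ are $F_k'$-measurable. The vector $U(k)$ is $F_{k+1}$-measurable and independent of $F_k'$.
\end{assumption}

An adversary may therefore choose the coefficients and the noise amplitude after seeing the signals. In the noiseless model, Assumption~\ref{ass:ch} is no restriction. The next assumption is used for convergence, and the last one for rates.

\begin{assumption}\label{ass:step}
The step sizes are deterministic, with $0<\mu(k)\le\eta(k)$, $\sum_k\mu(k)=\infty$, and $\sum_k\eta^2(k)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:rate}
There are constants $R>0$ and $\gamma\in(0,1]$ and a point $\theta^*\in\Theta^*$ such that $\|\theta(0)-\theta^*\|\le R$, $|\alpha(0)-\alpha^*|\le LR$, and $\gamma(k)\ge\gamma$ for all $k$.
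\end{assumption}

\section{CONVERGENCE PROPERTIES}

We first recall two standard facts.

\begin{lemma}[\cite{rs}]\label{lem:rs}
Let $X_k,Y_k,B_k,C_k\ge0$ be $F_k$-measurable and satisfy
\[
\E[X_{k+1}|F_k]\le(1+B_k)X_k-Y_k+C_k.
\]
Almost surely on the event $\{\sum_k(B_k+C_k)<\infty\}$, the sequence $X_k$ has a finite limit and $\sum_kY_k<\infty$.
\end{lemma}

\begin{lemma}[Hoeffding--Azuma, see \cite{mcd}]\label{lem:az}
Let $X_1,\dots,X_n$ be adapted to $(F_k)$, with values in $[-1,1]$, and let $S=\sum_k(X_k-\E[X_k|F_{k-1}])$. For $\tau>0$, each of the events $S\ge\tau$ and $S\le-\tau$ has probability at most $\exp(-\tau^2/(2n))$.
\end{lemma}

The channel enters our upper bounds only through the next lemma. It says that a linear inequality satisfied by all transmitted signals survives superposition, noise, and normalization, up to the factor $\nu\gamma(k)$.

\begin{lemma}\label{lem:drift}
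Let the set $A\subset V$, the bounded vector $w$, and the bounded scalar $c\ge0$ be $F_k$-measurable. Suppose that $s_i(k)=0$ for $i\notin A$ and $s_i(k)^Tw\ge c$ for $i\in A$. Then
\begin{equation}\label{eq:drift}
\E[u(k)^Tw|F_k]\ge\nu\gamma(k)\,c\,\one{A\ne\emptyset}.
\end{equation}
Moreover, $\E[u(k)|F_k]=0$ on the event $\{A=\emptyset\}$.
\end{lemma}

\begin{proof}
We omit $k$ and condition on $F_k'$. Put $x=\sum_{i\in A}\lambda_is_i$ and $\rho=\sum_{i\in A}\lambda_i$. Then $\|x\|\le\rho$ and $x^Tw\ge\rho c$.

Suppose that $x\neq0$. The law of $u$ is invariant under orthogonal maps fixing $x$, so $\E[u|F_k']=\psi\dir(x)$ for a scalar $\psi$. If $r=0$, then $\psi=1$. If $r>0$, put $t=\|x\|/r$ and $z=U^T\dir(x)$. The variable $z$ is symmetric, $|z|<1$ almost surely, and $\E z^2=1/(m+1)$. Differentiation in $t$ shows that
\[
u^T\dir(x)=\frac{t+z}{\sqrt{1+2tz+t^2}}
=z+\int_0^t\frac{(1-z^2)\,dy}{(1+2yz+y^2)^{3/2}}.
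\]
We average over $\pm z$ and use the convexity of $v\mapsto v^{-3/2}$ to get
\[
\psi\ge\frac m{m+1}\int_0^t\frac{dy}{(1+y^2)^{3/2}}=\frac m{m+1}\,\frac t{\sqrt{1+t^2}}.
\]
In both cases $\psi/\|x\|\ge\nu/\sqrt{\|x\|^2+r^2}$. Hence, for every $i\in A$,
\[
\E[u^Tw|F_k']\ge\frac{\nu c\rho}{\sqrt{\rho^2+r^2}}\ge\nu c\,q_i,
\]
where the last step uses $\rho\ge\lambda_i$.

If $x=0$, which includes the case $A=\emptyset$, then $\E[u|F_k']=0$. Also $\rho c=0$, so $\E[u^Tw|F_k']\ge\nu cq_i$ again holds for $i\in A$. Conditioning on $F_k$ gives both claims.
\end{proof}

Our main result follows.

\begin{thm}\label{thm:conv}
Run Algorithm 1 under Assumption~\ref{ass:step}. Let $\kappa=b/\sqrt{b^2+L^2}$ and $\chi(k)=\one{\kappa\gamma(k)\eta(k)<4\mu(k)}$. Almost surely on the event
\begin{equation}\label{eq:event}
\sum_{k=0}^\infty\mu(k)\chi(k)<\infty,
\end{equation}
$\theta(k)$ converges to a point of $\Theta^*$ and $\alpha(k)\to\alpha^*$.
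\end{thm}

\begin{proof}
Dividing the losses, the level, and $L$ by $b$ changes neither the signals nor $\kappa$, so we assume $b=1$. We omit the argument $k$ where no confusion arises. Let $A(k)$ be the active set and $\beta(k)=(\theta(k),\alpha(k))$. Then
\[
\beta(k+1)=\mathbf P_{\Theta\times\R}\big(\beta(k)+\eta u-\mu e\big).
\]
For $\hat\beta\in\Theta\times\R$ and $w=\hat\beta-\beta(k)$, non-expansiveness gives
\begin{multline}\label{eq:basic}
\|\beta(k+1)-\hat\beta\|^2\\
\le\|w\|^2-2\eta u^Tw+2\mu w_\alpha+(\eta+\mu)^2.
\end{multline}
Take $\hat\beta=\beta^*=(\theta^*,\alpha^*)$ with $\theta^*\in\Theta^*$. For an active agent, convexity and $g_i(\theta^*)\le\alpha^*$ yield
\[
(-\partial g_i(\theta),1)^Tw\ge g_i(\theta)-g_i(\theta^*)+\alpha^*-\alpha>0.
\]
Lemma~\ref{lem:drift} with $c=0$ therefore gives
\begin{multline}\label{eq:fejer}
\E\big[\|\beta(k+1)-\beta^*\|^2\big|F_k\big]\\
\le\|\beta(k)-\beta^*\|^2-2\mu(\alpha-\alpha^*)+(\eta+\mu)^2.
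\end{multline}

Next, we examine the level. Put $a(k)=\E[\alpha(k+1)-\alpha(k)|F_k]$ and $\iota(k)=\one{A(k)=\emptyset}$. Active agents satisfy $s_i^Te\ge\kappa$. By Lemma~\ref{lem:drift}, we always have $a\ge-\mu$, and $a\ge\kappa\gamma(k)\eta/2-\mu\ge\mu$ if $\iota=\chi=0$. Thus
\begin{equation}\label{eq:level}
a\ge\mu(1-2\iota-2\chi).
\end{equation}
Let $\delta(k)=(\alpha^*-\alpha(k))_+$. If $\iota=1$, then $\alpha\ge G(\theta)\ge\alpha^*$, so $\delta\iota=0$. Moreover, $\delta(k+1)\le|\delta(k)-\alpha(k+1)+\alpha(k)|$. Using (\ref{eq:level}) and $2\delta\le1+\delta^2$, we obtain
\begin{align*}
\E[\delta^2(k+1)|F_k]&\le\delta^2-2\delta a+4\eta^2\\
&\le(1+2\mu\chi)\delta^2-2\mu\delta+2\mu\chi+4\eta^2.
\end{align*}

From here on, all statements hold almost surely on (\ref{eq:event}). Lemma~\ref{lem:rs} gives $\sum_k\mu\delta<\infty$. We write $\alpha-\alpha^*=(\alpha-\alpha^*)_+-\delta$ in (\ref{eq:fejer}) and apply Lemma~\ref{lem:rs} again. It shows that $\|\beta(k)-\beta^*\|$ converges and that
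\begin{equation}\label{eq:sum}
\sum_k\mu(k)(\alpha(k)-\alpha^*)_+<\infty.
\end{equation}
The distances converge simultaneously for all $\theta^*$ in a countable dense subset of $\Theta^*$. By the triangle inequality, they then converge for all $\theta^*\in\Theta^*$.

It remains to find an optimal cluster point. The martingale $\alpha(k)-\sum_{t<k}a(t)$ is bounded in mean square because $\sum_k\eta^2<\infty$, so it converges. Since $\alpha(k)$ is bounded, so are the partial sums of $a(k)$. Now (\ref{eq:level}), (\ref{eq:event}), and $\sum_k\mu=\infty$ force $\sum_k\mu\iota=\infty$.

Together with (\ref{eq:sum}), this gives times $k_l\to\infty$ with $\iota(k_l)=1$ and $\alpha(k_l)\to\alpha^*$. At these times $G(\theta(k_l))\le\alpha(k_l)$. By compactness, a subsequence of $\beta(k_l)$ therefore tends to some $\beta^*\in\Theta^*\times\{\alpha^*\}$. The limit of $\|\beta(k)-\beta^*\|$ exists, so it is zero.
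\end{proof}

\begin{cor}\label{cor}
For any $b>0$, Algorithm 1 satisfies $\theta(k)\to\theta^*$ for some $\theta^*\in\Theta^*$, and $\alpha(k)\to\alpha^*$, in the following cases.
\begin{itemize}
\item[(i)] In the noiseless model, this holds for every sequence of positive coefficients if $\eta(k)>0$, $\sum_k\eta(k)=\infty$, $\sum_k\eta^2(k)<\infty$, and $\mu(k)=\eta(k)/(1+\sum_{t\le k}\eta(t))$.
\item[(ii)] Let $t=k+16$, $\eta(k)=1/(\sqrt t\ln t)$, and $\mu(k)=1/(t\ln t\,\ln\ln t)$. Convergence holds with probability 1 if the coefficients are positive and
\begin{equation}\label{eq:log}
\sup_{i,k}\E\ln\big(1+r(k)/\lambda_i(k)\big)<\infty,
\end{equation}
or if $\liminf_k\sqrt k\,\gamma(k)>0$ almost surely.
\item[(iii)] Suppose that $\gamma(k)\ge\gamma_k$ for constants $\gamma_k\in(0,1]$ with $\sum_k\gamma_k^2=\infty$. Let $\Gamma_k=3+\sum_{t\le k}\gamma_t^2$. Convergence holds with probability 1 for $\eta(k)=\gamma_k/\Gamma_k$ and $\mu(k)=\gamma_k^2/(\Gamma_k\ln\Gamma_k)$.
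\end{itemize}
\end{cor}

\begin{proof}
Assumption~\ref{ass:step} holds in (i) by the Abel--Dini theorem, and in (ii) by the integral test. In (iii), $\Gamma_k$ diverges with increments of at most 1, so
\[
\sum_k\eta^2\le\int_3^\infty\frac{dx}{x^2},\qquad
\sum_k\mu\ge\int_4^\infty\frac{dx}{x\ln x}=\infty.
\]
In every case except (\ref{eq:log}), $\mu(k)/(\gamma(k)\eta(k))\to0$, so $\chi(k)=0$ eventually. In (i), any fixed realization of the coefficients and subgradients defines a deterministic run. Theorem~\ref{thm:conv} applies to that run, so there is no exceptional set.

Under (\ref{eq:log}), the bound $1/q_i\le1+r/\lambda_i$ and Jensen's inequality give
\[
\E\ln(1/\gamma(k))\le\sum_i\E\ln(1/q_i(k))\le C
\]
for a constant $C$. For large $k$, $\chi(k)=1$ implies $\ln(1/\gamma(k))>\frac12\ln t$. Markov's inequality gives $\E\chi(k)\le2C/\ln t$, so the sum in (\ref{eq:event}) has finite mean.
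\end{proof}

Part (i) is the conclusion of \cite[Thm.~1]{oksuz} for the same losses and step sizes $\eta(k)$, without independence and without (\ref{eq:threshold}). Condition (\ref{eq:log}) involves only marginal laws. It covers stationary Rayleigh, Rician, and log-normal fading with any dependence across time and agents, under Gaussian or isotropic stable noise. Parts (i) and (ii) use no knowledge of $N$, $L$, or the channel.

We now turn to rates. The difficulty is that a strong agent with a small violation can drown out a weak agent with a large one. We resolve it by choosing $b$ so that all signals lie in a narrow cone. Every active agent then pushes toward the whole epigraph.

\begin{thm}\label{thm:rate}
Under Assumption~\ref{ass:rate}, run Algorithm 1 for $K$ steps with $b=2L$, $\eta=R/\sqrt K$, and $\mu=\gamma\eta/10$. Then $\bar\theta=\frac1K\sum_{k<K}\theta(k)$ satisfies
\begin{equation}
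\E G(\bar\theta)-\alpha^*\le\frac{40LR}{\gamma\sqrt K}.
\end{equation}
\end{thm}

\begin{proof}
We rescale as before, so that $b=1$ and $L=1/2$. Then $\|\beta(0)-\beta^*\|^2\le\frac54R^2$ and $(\eta+\mu)^2\le\frac54\eta^2$. Inequalities (\ref{eq:basic}) and (\ref{eq:fejer}) remain valid for constant step sizes.

Let $\hat\beta=\mathbf P_{\mathcal E}(\beta(k))$, $w=\hat\beta-\beta(k)$, and $d(k)=\|w\|$. Every $p\in\mathcal E$ satisfies $w^T(p-\hat\beta)\ge0$. Since $G$ is $\frac12$-Lipschitz on $\Theta$, we may take
\[
p=\hat\beta+e\quad\text{and}\quad p=\hat\beta+(-w_\theta,\|w_\theta\|/2).
\]
These choices show that $w$ lies in the cone $\{v:\|v_\theta\|\le v_\alpha/2\}$. The unit vectors sent by the active agents lie in the same cone. Its elements satisfy $v_\alpha\ge2\|v\|/\sqrt5$ and $\|v_\theta\|\le\|v\|/\sqrt5$, and hence
\[
s_i(k)^Tw\ge\big(\tfrac45-\tfrac15\big)d(k)=\tfrac35d(k),\qquad i\in A(k).
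\]
If $d(k)>0$, some agent is active. Lemma~\ref{lem:drift} thus gives $\eta\,\E[u^Tw|F_k]\ge\frac3{10}\gamma\eta\,d(k)=3\mu d(k)$. Since $d(k+1)\le\|\beta(k+1)-\hat\beta\|$ and $w_\alpha\le d(k)$, (\ref{eq:basic}) yields
\begin{equation}\label{eq:dist}
\E[d^2(k+1)|F_k]\le d^2(k)-4\mu d(k)+\tfrac54\eta^2.
\end{equation}
We sum (\ref{eq:fejer}) and (\ref{eq:dist}) separately over $k<K$ and use $d(0)\le\|\beta(0)-\beta^*\|$:
\[
\sum_{k<K}\E[\alpha(k)-\alpha^*]\le\frac{5R^2}{4\mu},\qquad
\sum_{k<K}\E d(k)\le\frac{5R^2}{8\mu}.
\]
Finally, $G(\theta(k))-\alpha(k)\le w_\alpha+\|w_\theta\|/2\le\frac65d(k)$. By convexity,
\[
\E G(\bar\theta)-\alpha^*\le\frac{2R^2}{\mu K}=\frac{20R}{\gamma\sqrt K}.
\]
Multiplying by $2L$ restores the original units.
\end{proof}

In the noiseless model, Theorem~\ref{thm:rate} applies with $\gamma=1$ to all positive coefficients. With noise, its step size uses a lower bound on the link quality. For large $K$, Algorithm 2 avoids this and also improves the constant.

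\begin{thm}\label{thm:blind}
For every $\varepsilon>0$ there is $K_0$, depending only on $\varepsilon$, with the following property. If $K\ge K_0$ and Assumption~\ref{ass:rate} holds with $\gamma\ge K^{-1/5}$, then Algorithm 2 uses at most $K$ transmissions and
\begin{equation}
\E G(\hat\theta)-\alpha^*\le(1+\varepsilon)\frac{LR}{\nu\gamma\sqrt K}.
\end{equation}
In the noiseless model, the bound is $(1+\varepsilon)LR/\sqrt K$.
\end{thm}

\begin{proof}
There are $M(n+n_0)\le K$ transmissions. For large $K$ we have $\gamma^2n_0\ge64\ln K$, that is, $\gamma n_0/2\ge2\tau$.

Call test $j$ \emph{correct} if it passes exactly when $G(\xi_j)\le\ell_j$. By Lemma~\ref{lem:drift} with $w=e$ and $c=1$, each term of $Z_j$ has conditional mean 0 if $G(\xi_j)\le\ell_j$, and at least $\gamma/2$ otherwise. By Lemma~\ref{lem:az}, a test is incorrect with probability at most $\exp(-\tau^2/(2n_0))=K^{-2}$. Hence the event $\Omega$ that all tests are correct has probability at least $1-M/K^2$.

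Put $c_j=(\ell_j-\alpha^*)_+$, and consider a descent step from $\theta$ to $\theta'$ in a block with $c_j>0$. An active agent satisfies
\[
-\partial g_i(\theta)^T(\theta^*-\theta)\ge g_i(\theta)-g_i(\theta^*)>c_j.
\]
Lemma~\ref{lem:drift} with $w=(\theta^*-\theta,0)$ and $c=c_j/L$ gives
\begin{multline*}
\E\big[\|\theta'-\theta^*\|^2\big|F_k\big]\\
\le\|\theta-\theta^*\|^2-\frac{2\eta\nu\gamma}Lc_j\one{G(\theta)>\ell_j}+\eta^2.
\end{multline*}
The levels do not increase, so the steps with $c_j>0$ form an initial segment of the descent steps. Whether a step belongs to this segment is known before it is taken. We sum over the segment, take expectations, and use $Mn\eta^2=R^2$. Since $\xi_j$ is uniform among the $n$ points of its block, we obtain
\begin{equation}\label{eq:blocks}
\E\sum_{j=1}^Mc_j\one{G(\xi_j)>\ell_j}\le\frac{LR^2}{\eta\nu\gamma n}=\frac{MLR}{\nu\gamma\sqrt{Mn}}.
\end{equation}

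By Assumption~\ref{ass:rate}, $G(\theta(0))\le\ell_1\le\alpha^*+3LR$. On $\Omega$, a test can pass only at a level $\ell_j\ge\alpha^*$, so at most $3LR/\Delta+1=M/J+1$ tests pass. On this event, the sum in (\ref{eq:blocks}) is therefore at least $(M-M/J-1)c_{M+1}$, and $G(\hat\theta)\le\ell_{M+1}+\Delta$. Outside $\Omega$, we use
\[
G(\hat\theta)-\alpha^*\le L(R+Mn\eta)\le2LR\sqrt K.
\]
Altogether,
\[
\frac{\E G(\hat\theta)-\alpha^*}{LR}\le
\frac{(1-\frac1J-\frac1M)^{-1}}{\nu\gamma\sqrt{Mn}}+\frac{3J}M+\frac{2M}{K^{3/2}}.
\]
By (\ref{eq:par}), $J\to\infty$, $Mn/K\to1$, and $M/(J^2\sqrt K)\to1$. The last two terms are thus $o(K^{-1/2})$, and the claim follows from $\nu\gamma\le1$.
\end{proof}

We close with lower bounds. They use one agent with loss $g$. They extend to any $N$ by adding agents with the known constant loss $-LR$, whose signals the central unit can compute and subtract.

A \emph{protocol} has a shared random seed. The central unit chooses the points $\theta(k)\in\Theta$, and after $K$ transmissions an output $\hat\theta\in\Theta$, as measurable functions of the seed and its past receptions. The agent obtains the answer $(g(\theta(k)),\partial g(\theta(k)))$. Its signal $s(k)$, with $\|s(k)\|\le1$, is any measurable function of the seed, the past receptions, and the answers so far. The protocol is \emph{memoryless} if the current answer is the only one used. Algorithms 1 and 2 are memoryless.

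Let $\Theta$ be the ball of radius $R$ about 0. An \emph{instance} is a convex $L$-Lipschitz loss with $g(0)=0$, together with a rule for choosing subgradients. The initial guess $(0,0)$ then meets the distance bounds of Assumption~\ref{ass:rate}. Given $\gamma_k\in(0,1]$, let $\lambda_1(k)=1$, and let the noise be independent Gaussian with covariance $\sigma_k^2I/(m+1)$, where $\sigma_k^2=\gamma_k^{-2}-1$. Jensen's inequality gives $\gamma(k)\ge\gamma_k$. The protocol may know this channel.

\begin{thm}\label{thm:lower}
In this setting, the following hold.
\begin{itemize}
\item[(i)] If all $\gamma_k<1$ and $\sum_k\gamma_k^2<\infty$, no protocol makes $\theta(k)$ converge to a minimizer with probability 1 on every instance.
\item[(ii)] Fix $K\ge1$ and $\varepsilon>0$. For all large $m$, every protocol has an instance with $\E g(\hat\theta)-\alpha^*\ge(1-\varepsilon)LR/\sqrt{K+1}$.
\item[(iii)] Fix $K\ge1$ and $\gamma_k=\gamma\in[K^{-1/2},1]$. For all large $m$, every memoryless protocol has an instance with
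\[
\E g(\hat\theta)-\alpha^*\ge\frac{LR}{9\gamma\sqrt K}.
\]
\end{itemize}
\end{thm}

Part (i) matches Corollary~\ref{cor}(iii). Part (ii) matches Theorem~\ref{thm:blind} in the noiseless model. It is the classical oracle bound \cite{ny,drori}, and we include a proof only to cover randomized protocols. Part (iii) matches Theorem~\ref{thm:rate}. It does not follow from \cite{jha}, whose hard instances have stochastic gradients.

\begin{proof}
(i) Let $P^\pm$ be the laws of the seed and all receptions for the losses $g(\theta)=\pm L\theta_1$. Two signals differ by at most 2 in norm, so the chain rule gives
\[
\KL(P^+\|P^-)\le\sum_k2(m+1)/\sigma_k^2<\infty.
\]
Hence an event of probability 1 under $P^+$ has positive probability under $P^-$. The two losses have distinct unique minimizers, which proves (i).

For the other parts, we rescale so that $R=1$ and $L$ is a fixed number above 1, as close to 1 as needed. Let $v_1,\dots,v_T$ be independent $\mathcal N(0,I/m)$ vectors in $\R^m$, and put
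\[
g(\theta)=\max_{j\le T}v_j^T\theta.
\]
The subgradient at time $k$ is $v_{j(k)}$, where $j(k)$ is the smallest maximizing index. The agent sends 0 on any input for which the protocol is undefined.

Let $m\to\infty$ with $T$ fixed. The Gram matrix of the $v_j$ tends to the identity in probability, and $\E\max_j\|v_j\|^2\le T$. Evaluating $g$ at $-\dir(\sum_jv_j)$ therefore gives $\E\alpha^*\le-T^{-1/2}+o(1)$. The error is at most $2\max_j\|v_j\|$, so draws with $\max_j\|v_j\|>L$ contribute $o(1)$ to its mean. Consequently, some instance has expected error at least
\begin{equation}\label{eq:reduce}
T^{-1/2}+\E g(\hat\theta)-o(1),
\end{equation}
where $o(1)$ is uniform over protocols.

(ii) Take $T=K+1$. Let $\hat\theta^{(j)}$ be the output when $v_j$ is deleted from the maximum, with the same seed and noise. It is independent of $v_j$. Some index $j$ differs from all of $j(0),\dots,j(K-1)$. For this index the two runs coincide, by induction on $k$. Thus $g(\hat\theta)\ge-\sum_j|v_j^T\hat\theta^{(j)}|$, so $\E g(\hat\theta)\ge-T/\sqrt m$. Now apply (\ref{eq:reduce}).

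(iii) If $\gamma^2>1/2$, the claim follows from (ii). Otherwise $\sigma_k^{-2}\le2\gamma^2$, and we take $T=\lceil16K\gamma^2\rceil\le17K\gamma^2$.

Let $P$ be the joint law of the $v_j$, the seed, and the $K$ receptions. Let $Q$ be their law when the receptions consist of noise only. Expectations without a subscript refer to $P$. If $\varphi$ is the noise density, then
\begin{equation}\label{eq:lr}
\frac{dP}{dQ}=\prod_{k<K}\frac{\varphi(s^{\rm rec}(k)-s(k))}{\varphi(s^{\rm rec}(k))},
\end{equation}
and hence
\[
\KL(P\|Q)=\sum_{k<K}\frac{(m+1)\E\|s(k)\|^2}{2\sigma_k^2}\le K(m+1)\gamma^2.
\]

Let $H$ consist of the seed, the receptions, and all numbers $v_j^T\theta(k)$ with $j\le T$ and $k<K$. Let $\Pi$ be the orthogonal projector onto the span of $\theta(0),\dots,\theta(K-1)$. Under $Q$, the seed and the receptions are independent of the $v_j$, and they determine $\Pi$. So under $Q$, given $H$, the $v_j$ are independent Gaussian vectors with means $\Pi v_j$ and covariance $(I-\Pi)/m$.

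The indices $j(k)$ are determined by $H$. Because the protocol is memoryless, the $k$-th factor in (\ref{eq:lr}) depends only on $H$ and $v_{j(k)}$. The $v_j$ therefore remain conditionally independent given $H$ under $P$. This is the rectangle property familiar from communication complexity. With $\bar v_j=\E[v_j|H]$, it implies
\begin{equation}\label{eq:orth}
\E[\bar v_j^T\bar v_l]=\E[v_j^Tv_l]=0,\qquad j\ne l.
\end{equation}

To bound the size of the $\bar v_j$, we regard them as fixed functions of $H$ and set
\[
X=m\sum_j\big(\tfrac12\bar v_j^Tv_j-\tfrac14\|\bar v_j\|^2\big).
\]
Then $\E X=\frac m4\sum_j\E\|\bar v_j\|^2$. The Gaussian moment generating function gives
\begin{align*}
\tfrac1m\ln\E_Q[\exp(X)|H]
&=\sum_j\Big(\tfrac12\bar v_j^T\Pi v_j-\tfrac14\|\bar v_j\|^2\\
&\qquad\quad+\tfrac18\|(I-\Pi)\bar v_j\|^2\Big)\\
&\le\tfrac14\sum_j\|\Pi v_j\|^2,
\end{align*}
because $2\bar v_j^T\Pi v_j\le\|\Pi\bar v_j\|^2+\|\Pi v_j\|^2$. Under $Q$ and given $\Pi$, the variable $m\sum_j\|\Pi v_j\|^2$ is chi-squared with at most $TK$ degrees of freedom. Hence $\E_Q\exp(X)\le2^{TK/2}$.

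The Donsker--Varadhan inequality $\E X\le\KL(P\|Q)+\ln\E_Q\exp(X)$ (see \cite[Sec.~4.9]{blm}) now yields
\[
\sum_j\E\|\bar v_j\|^2\le4K\gamma^2+o(1).
\]
The output is determined by $H$ and has norm at most 1. Bounding the maximum below by the average and using (\ref{eq:orth}), we find
\[
\E g(\hat\theta)\ge\frac1T\E\Big[\hat\theta^T\sum_j\bar v_j\Big]\ge-\frac{2\gamma\sqrt K}T-o(1).
\]
Since $2\gamma\sqrt K\le\sqrt T/2$, the quantity (\ref{eq:reduce}) is at least $1/(2\sqrt{17}\,\gamma\sqrt K)-o(1)$. As $2\sqrt{17}<9$, this proves (iii).
\end{proof}

\section{ANALYTICAL EXAMPLE}

The following example shows that FedFAir itself does not have the guarantee of Corollary~\ref{cor}(i). Let $N=2$, $\Theta=[-1,1]$, $g_1(\theta)=\theta$, and $g_2(\theta)=-\theta$, so that $\theta^*=\alpha^*=0$. Fix any weights $p_1,p_2>1$. Take a constant noiseless channel with $0<h_2<1/(4p_2)$ and $h_1=1-h_2$.

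Let $I_i=\one{g_i(\theta(k))\ge\alpha(k)-\eta(k)/2}$. The FedFAir updates \cite{oksuz} read
\begin{align*}
\theta(k+1)&=\mathbf P_\Theta\big(\theta(k)-\eta(k)(h_1p_1I_1-h_2p_2I_2)\big),\\
\alpha(k+1)&=\alpha(k)+\eta(k)\big(h_1p_1I_1+h_2p_2I_2-\tfrac12\big),
\end{align*}
where $\sum_k\eta(k)=\infty$. Suppose that $\theta(k)\to0$. The projection is then eventually inactive, and $\theta(k)+\alpha(k)$ decreases by at least $(\frac12-2h_2p_2)\eta(k)$ per step. Hence $\alpha(k)\to-\infty$, and eventually $I_1=I_2=1$. But $h_1p_1-h_2p_2>\frac12$, so $\theta(k)$ then decreases by at least $\eta(k)/2$ per step. This is a contradiction, so FedFAir does not converge to the fair model.

Algorithm 1 converges on this channel by Corollary~\ref{cor}(i), and the bound of Theorem~\ref{thm:rate} does not depend on $h_2$. The reason is visible here. Whenever $\alpha(k)\ge0$, at most one agent transmits, and its coefficient cancels in the normalization.

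\section{CONCLUSION}

Minmax learning over the air needs neither independent channel coefficients nor knowledge of their statistics. Without noise, arbitrary positive coefficients allow the optimal dimension-free centralized rate, including its leading constant. With noise, the rate is set by the weakest link and does not depend on the number of agents.

As in \cite{oksuz}, we assumed convex losses, exact local evaluations, real coefficients of one sign, and an error-free downlink. Our lower bound on the dependence on $\gamma$ covers memoryless protocols only. Sampled losses and unknown channel phases are natural next questions.

\end{document}
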